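\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\def\trieq{\triangleq}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of Event-Triggered Time Coordination of UAVs over Digraphs Connected in an Integral Sense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of a theorem of Kang, Kaminer, Cichella, and Hovakimyan on the time coordination of UAVs with event-triggered communication. The network is a delay-free, time-varying digraph that is uniformly connected in an integral sense, the disturbances are bounded, and the trigger threshold is bounded and stays away from zero. The theorem states that, for suitable gains, the coordination error converges exponentially to a neighborhood of zero and the inter-event times are bounded below. We show that $b^2\geq4ad$ suffices, where $a$ is the coupling gain, $b$ is the damping gain, and $d$ bounds the number of neighbors. Under this condition the closed loop is an averaging system, and the proof reduces to showing that the diameter of its state contracts. For a fixed ratio $a/b$ and large $b$, the resulting rate exceeds the one originally guaranteed.
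\end{abstract}

\section{INTRODUCTION}
Many multi-UAV missions require the vehicles to reach the ends of their trajectories together. In coordinated path following, each UAV tracks a point that moves along its trajectory according to a virtual time. The UAVs exchange their virtual times in order to agree on a common value that advances at a prescribed pace.

Convergence of such algorithms was established in \cite{Xargay2013,Cichella2015} for bidirectional networks connected in an integral sense, and in \cite{KangDigraph} for directed ones. Kang, Kaminer, Cichella, and Hovakimyan \cite{Kang} extended the directed result to event-triggered communication. Their proof takes a first-order consensus estimate from \cite{Han2015} and applies a converse Lyapunov theorem \cite{Khalil} to it. It then builds a composite Lyapunov function, absorbs the cross terms through a matrix inequality, and invokes an input-to-state stability (ISS) lemma. The Gronwall--Bellman inequality gives the inter-event bound. This is the only proof of their theorem known to us. The later article \cite{KangStatic} uses a composite Lyapunov function of the same form for a fixed digraph.

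The ideas used here come from the consensus literature. Turning second-order consensus over switching digraphs into first-order consensus on an enlarged digraph is a known device; see Qin, Gao, and Zheng \cite{Qin2011}. Contraction of the diameter under integral connectivity appears in Moreau \cite{Moreau2004}, with explicit rates in \cite{Han2015,Ancona2025} and first-order ISS estimates in \cite{Shi2011}. The counting step in our Lemma~\ref{lem2} is due to Charron-Bost, F\"ugger, and Nowak \cite[Lemma~6]{CFN}, and the step after it is the classical ergodicity-coefficient argument \cite{Dobrushin}. Bounding inter-event times through the speed of the error is also standard \cite{Seyboth2013}. Everything we need from these ideas is proved below.

The contribution of this article is a direct proof of \cite[Theorem~1]{Kang} in the setting of that paper. We factor the second-order dynamics into two first-order averaging stages. The factorization is exact, so there are no cross terms to absorb. Two short lemmas give a contraction, and variation of constants gives the theorem. No consensus, converse Lyapunov, or ISS theorem is invoked. The argument also yields a gain condition that does not involve the quality of service of the network. For large gains of fixed ratio, it improves the rate $\lambda/(6nk^2)$ of \cite{Kang} to any rate below $\lambda$, where $n$ is the number of UAVs and $\lambda$, $k$ are given in \eqref{old}.

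Section~\ref{II} fixes the graph notation, and Section~\ref{III} recalls the problem and its assumptions. Section~\ref{IV} contains the control law, the theorem, and the complete proof. Section~\ref{V} compares the admissible gains with those of \cite{Kang}, and Section~\ref{VI} concludes.

\section{PRELIMINARIES}\label{II}
\subsection{Graph Theory}
Let $\mathcal D(t)$ be a digraph without self-loops on the nodes $1,\dots,n$, where $n\geq2$. The edge $(i,j)$ carries information from $j$ to $i$. The adjacency matrix $\mathcal A(t)$ is measurable in $t$, with $\mathcal A_{ij}(t)=1$ if this edge is present and $\mathcal A_{ij}(t)=0$ otherwise. The neighborhoods and the Laplacian are
\begin{align*}
\mathcal N_i(t)&\trieq\{j:\mathcal A_{ij}(t)=1\},\\
L(t)&\trieq\operatorname{diag}(|\mathcal N_i(t)|)-\mathcal A(t).
\end{align*}
Fix $d\in\{1,\dots,n-1\}$ such that $|\mathcal N_i(t)|\leq d$ for all $i$ and $t$. One can always take $d=n-1$. We call $(i,j)$ a $\delta$-edge of an interval $I$ if $\int_I\mathcal A_{ij}(t)\,dt\geq\delta$. A directed path made of $\delta$-edges is a $\delta$-path.

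For a vector $x$, let $\diam(x)\trieq\max_ix_i-\min_ix_i$, which is a seminorm. The norm $\|\cdot\|$ is Euclidean, and $1_n\in\mathbb R^n$ is the vector of ones.

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{III}
\subsection{Path Following of a Single UAV}
The $i$th UAV has position $p_i(t)$, a desired trajectory $p_{d,i}$, and a virtual time $\gamma_i(t)$. Its path-following error is $e_{PF,i}(t)\trieq p_i(t)-p_{d,i}(\gamma_i(t))$. A path-following controller, such as that of \cite{Cichella2013}, is assumed to keep the stacked vector of these errors bounded: for some $\rho>0$,
\begin{equation}\label{pf}
\|e_{PF}(t)\|\leq\rho,\qquad t\geq0.
\end{equation}

\subsection{Time Coordination of Multiple UAVs}
Let $\dot\gamma_d(t)$ be the desired pace, assumed Lipschitz, so that $\ddot\gamma_d$ is bounded. The coordination objectives are
\begin{equation}\label{obj}
\gamma_i(t)=\gamma_j(t),\quad\dot\gamma_i(t)=\dot\gamma_d(t)\quad\text{for all }i,j.
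\end{equation}
The communication assumptions are those of \cite{Kang}.

\begin{assumption}\label{as1}
Links are directed and have no delay.
\end{assumption}
\begin{assumption}\label{as2}
At time $t$, UAV $i$ hears only the UAVs in $\mathcal N_i(t)$.
\end{assumption}
\begin{assumption}\label{as3}
There are constants $0<\delta\leq T$ such that, for every $t\geq0$, some node reaches all the others by $\delta$-paths of $[t,t+T]$. This node, called a root, may depend on $t$.
\end{assumption}

\noindent\textit{Problem:} Under \eqref{pf} and Assumptions~\ref{as1}--\ref{as3}, show that the algorithm of \cite{Kang} drives the virtual times exponentially to a neighborhood of \eqref{obj}, with inter-event times bounded below.

\section{MAIN RESULT}\label{IV}
The control law of \cite{Kang}, considered as there for all $t\geq0$, is
\begin{equation}\label{law}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\hat\gamma_j)+\bar\alpha_i,
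\end{equation}
where $a,b,\eta>0$ and
\begin{equation*}
\bar\alpha_i\trieq\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\eta}.
\end{equation*}
Differential equations are understood almost everywhere. The estimate $\hat\gamma_j$ obeys
\begin{equation}\label{est}
\ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d)
\end{equation}
between the event times $0=t^j_0<t^j_1<\cdots$ of UAV $j$. At these times, $(\hat\gamma_j,\dot{\hat\gamma}_j)$ is reset to $(\gamma_j,\dot\gamma_j)$. The latest sample is passed on whenever a link is available, so all current receivers hold the same estimate.

An event occurs when the magnitude of $e_j\trieq\hat\gamma_j-\gamma_j$ is about to exceed a continuous threshold $h(t)$. Thus
\begin{equation}\label{trig}
|e_j(t)|\leq h(t),\qquad 0<c_1\leq h(t)\leq c_1+c_2,
\end{equation}
where $c_1$ and $c_2$ are design constants. In \cite{Kang}, $h$ is $c_1$ plus a decaying exponential.

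The coordination error is $\xi_{TC}\trieq[\xi_1^\top\ \xi_2^\top]^\top$, where
\begin{equation*}
\xi_1\trieq Q\gamma,\qquad\xi_2\trieq\dot\gamma-\dot\gamma_d1_n,
\end{equation*}
and $Q\in\mathbb R^{(n-1)\times n}$ has orthonormal rows with $Q1_n=0$. It vanishes exactly when \eqref{obj} holds.

Put $z(t)\trieq\gamma(t)-1_n\int_0^t\dot\gamma_d(\tau)\,d\tau$, so that $\xi_1=Qz$ and $\xi_2=\dot z$. Since $L(t)1_n=0$, the law \eqref{law} reads
\begin{equation}\label{second}
\ddot z+b\dot z+aL(t)z=w\trieq a\mathcal A(t)e+\bar\alpha-\ddot\gamma_d1_n.
\end{equation}
Suppose from now on that
\begin{equation}\label{gain}
b^2\geq4ad.
\end{equation}
Then there are real numbers $0<\mu\leq\nu$ with
\begin{equation*}
\mu+\nu=b,\qquad\mu\nu=ad.
\end{equation*}
Let $y\trieq z+\dot z/\nu$ and $P(t)\trieq\mathbb I_n-L(t)/d$. By \eqref{second}, $\nu\dot y=-\mu\dot z-aLz+w$. Hence $x\trieq[z^\top\ y^\top]^\top$ satisfies
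\begin{equation}\label{avg}
\dot z=\nu(y-z),\qquad\dot y=\mu\bigl(P(t)z-y\bigr)+w/\nu.
\end{equation}

\begin{remark}
The auxiliary state of \cite{Kang}, which follows \cite{Cichella2015}, is $bQ(z+\dot z/b)$. Here $b$ is replaced by $\nu$, and the new variable is paired with $z$ instead of $\dot z$. Each $z_i$ then moves toward $y_i$, and each $y_i$ moves toward a weighted average of the $z_j$.
\end{remark}

Call a solution of \eqref{avg} \emph{unforced} if $w=0$, and let $\Phi(t,s)$, $t\geq s\geq0$, be the transition matrix. The entries of $P(t)$ are nonnegative and its rows sum to one. For an unforced solution, $e^{\nu t}x(t)$ therefore solves a linear system with nonnegative coefficients, and Picard iteration shows that $\Phi(t,s)$ has nonnegative entries. Also, $\Phi(t,s)1_{2n}=1_{2n}$. Consequently, unforced solutions that start nonnegative stay nonnegative, and the diameter of an unforced solution never increases.

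Define $g(t)\trieq1-e^{-\nu t}$ and
\begin{equation}\label{theta}
\theta\trieq e^{-\mu T}\min\Bigl\{g(T),\ \frac a\nu\int_0^\delta g(t)\,dt\Bigr\}\in(0,1).
\end{equation}

\begin{lemma}\label{lem1}
Every unforced solution of \eqref{avg} with $x(s)\geq0$ satisfies
\begin{equation}\label{self}
\min\{z_j(s+T),\,y_j(s+T)\}\geq\theta y_j(s)
\end{equation}
for all $j$. If $(i,j)$ is a $\delta$-edge of $[s,s+T]$, then also
\begin{equation}\label{edge}
y_i(s+T)\geq\theta y_j(s).
\end{equation}
\end{lemma}
\begin{proof}
Shift time so that $s=0$. From $\dot y_j\geq-\mu y_j$ we get $y_j(t)\geq e^{-\mu t}y_j(0)$, and then
\begin{equation*}
z_j(t)\geq\int_0^t\nu e^{-\nu(t-\tau)}y_j(\tau)\,d\tau\geq e^{-\mu t}g(t)y_j(0).
\end{equation*}
Setting $t=T$ gives \eqref{self}. Next, $\dot y_i\geq-\mu y_i+\frac a\nu\mathcal A_{ij}z_j$, so
\begin{equation*}
y_i(T)\geq\frac a\nu e^{-\mu T}y_j(0)\int_0^T\mathcal A_{ij}(t)g(t)\,dt.
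\end{equation*}
A $\delta$-edge is present on a set of measure at least $\delta$. As $g$ is nonnegative and increasing, its integral over this set is at least its integral over $[0,\delta]$. This gives \eqref{edge}.
\end{proof}

\begin{lemma}\label{lem2}
Under Assumption~\ref{as3}, for all $v\in\mathbb R^{2n}$ and $t\geq s\geq0$,
\begin{equation*}
\diam(\Phi(t,s)v)\leq k_\theta e^{-\lambda_\theta(t-s)}\diam(v),
\end{equation*}
where $k_\theta\trieq\frac1{1-\theta^n}$ and $\lambda_\theta\trieq-\frac1{nT}\ln(1-\theta^n)$.
\end{lemma}
\begin{proof}
Let $s_m\trieq s+mT$. For each node $i$, define sets backward in time, starting from $S_{n-1}(i)\trieq\{i\}$. For $m=n-2,\dots,0$, obtain $S_m(i)$ from $S_{m+1}(i)$ by adding every $j$ such that $(l,j)$ is a $\delta$-edge of $[s_m,s_{m+1}]$ for some $l\in S_{m+1}(i)$. Applying Lemma~\ref{lem1} once on each of the $n$ intervals shows that every unforced solution with $x(s)\geq0$ satisfies
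\begin{equation}\label{chain}
\min\{z_i(s_n),y_i(s_n)\}\geq\theta y_i(s_{n-1})\geq\theta^ny_j(s)
\end{equation}
for all $j\in S_0(i)$.

Any two sets $S_0(i)$ and $S_0(i')$ intersect. Otherwise $S_m(i)$ and $S_m(i')$ are disjoint for every $m$. At each of the $n-1$ steps, a root of $[s_m,s_{m+1}]$ then lies outside one of $S_{m+1}(i)$ and $S_{m+1}(i')$. A $\delta$-path from the root enters that set, so the set gains a node. Hence $|S_0(i)|+|S_0(i')|\geq n+1$, contradicting disjointness.

Now let $x(t)=\Phi(t,s)v$, and let $v_{\max}$ and $v_{\min}$ be the extreme entries of $v$. Choose $i$ and $i'$ such that the largest entry of $x(s_n)$ is $z_i$ or $y_i$ and the smallest is $z_{i'}$ or $y_{i'}$. Take $j\in S_0(i)\cap S_0(i')$. Both $v_{\max}1_{2n}-x$ and $x-v_{\min}1_{2n}$ are nonnegative unforced solutions, so \eqref{chain} gives
\begin{align*}
v_{\max}-\max\nolimits_lx_l(s_n)&\geq\theta^n\bigl(v_{\max}-y_j(s)\bigr),\\
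\min\nolimits_lx_l(s_n)-v_{\min}&\geq\theta^n\bigl(y_j(s)-v_{\min}\bigr).
\end{align*}
Adding these yields $\diam(x(s+nT))\leq(1-\theta^n)\diam(v)$. Since $s$ is arbitrary and the diameter never increases, the claim follows from
$(1-\theta^n)^{\lfloor(t-s)/(nT)\rfloor}\leq k_\theta e^{-\lambda_\theta(t-s)}$.
\end{proof}

The rate in \cite{Kang} is expressed through the constants
\begin{equation}\label{old}
\begin{gathered}
\delta'\trieq\min\Bigl\{1,\frac ab\delta\Bigr\}e^{-(n-1)\frac abT},\\
k\trieq\frac1{1-(\delta')^n},\qquad\lambda\trieq-\frac{\ln(1-(\delta')^n)}{nT},
\end{gathered}
\end{equation}
which depend on the gains only through $a/b$. The following theorem contains \cite[Theorem~1]{Kang}.

\begin{theorem}\label{thm}
Let \eqref{pf} and Assumptions~\ref{as1}--\ref{as3} hold, let $\dot\gamma_d$ be Lipschitz, and let the virtual times obey \eqref{law}--\eqref{trig} with $a,b,\eta>0$ and $b^2\geq4ad$. Put
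\begin{equation*}
W\trieq\sup_{t\geq0}\bigl(an\sqrt n\,h(t)+\|e_{PF}(t)\|+|\ddot\gamma_d(t)|\bigr).
\end{equation*}

\noindent\textup{(i)} For every $\lambda_{TC}\in(0,\lambda_\theta]$ and all $t\geq0$,
\begin{equation}\label{iss}
\|\xi_{TC}(t)\|\leq\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}+\kappa_2W,
\end{equation}
where
\begin{equation*}
\kappa_1\trieq2k_\theta\sqrt n\,(\nu+\nu^{-1}),\quad
\kappa_2\trieq\frac{2k_\theta}{\lambda_\theta}\sqrt{n(1+\nu^{-2})}.
\end{equation*}

\noindent\textup{(ii)} Fix any ratio $a/b$ and any $\lambda_{TC}\in(0,\lambda)$. For all sufficiently large $b$, both \eqref{gain} and $\lambda_{TC}\leq\lambda_\theta$ hold. In particular, \eqref{iss} is attained for every positive $\lambda_{TC}\leq\lambda/(6nk^2)$.

\smallskip
\noindent\textup{(iii)} The intervals $t^i_{\ell+1}-t^i_\ell$ have a positive lower bound independent of $i$ and $\ell$.
\end{theorem}
\begin{proof}
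(i) By the Cauchy--Schwarz inequality, $|\bar\alpha_i|\leq\|e_{PF}\|$. Hence $|w_i|\leq adh+\|e_{PF}\|+|\ddot\gamma_d|\leq W$, and the input $[0^\top\ w^\top/\nu]^\top$ of \eqref{avg} has diameter at most $2W/\nu$. Variation of constants and Lemma~\ref{lem2} give
\begin{equation}\label{diam}
\diam(x(t))\leq k_\theta e^{-\lambda_\theta t}\diam(x(0))+\frac{2k_\theta W}{\nu\lambda_\theta}.
\end{equation}
Let $\bar z$ be the mean of the $z_i$. The rows of $Q$ form an orthonormal basis of $1_n^\perp$, so $\|\xi_1\|=\|z-\bar z1_n\|$. Also, $\xi_2=\nu(y-z)$. Each $|z_i-\bar z|$ and each $|y_i-z_i|$ is at most $\diam(x)$, while each entry of $x$ lies within $\|\xi_1\|+\|\xi_2\|/\nu$ of $\bar z$. Therefore
\begin{align*}
\|\xi_{TC}\|&\leq\sqrt{n(1+\nu^2)}\,\diam(x),\\
\diam(x)&\leq2\sqrt{1+\nu^{-2}}\,\|\xi_{TC}\|,
\end{align*}
and \eqref{diam} implies \eqref{iss}.

(ii) Write $r=a/b$. Condition \eqref{gain} becomes $b\geq4rd$. We have $\nu\geq b/2$, so $\mu=ad/\nu\leq2rd$. As $b\to\infty$, it follows that $\nu/b\to1$, $a/\nu\to r$, $\mu\to rd$, and $g(t)\to1$ for each $t>0$. By \eqref{theta},
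\begin{equation*}
\theta\to\min\{1,r\delta\}e^{-rdT}\geq\delta'.
\end{equation*}
Thus $\lambda_\theta$ tends to a limit that is at least $\lambda$.

(iii) Subtracting \eqref{law} from \eqref{est} gives, on $[t^i_\ell,t^i_{\ell+1})$,
\begin{equation*}
\ddot e_i+b\dot e_i=a\sum_{j\in\mathcal N_i(t)}(z_i-z_j-e_j)-\bar\alpha_i,
\end{equation*}
with $e_i=\dot e_i=0$ at $t^i_\ell$. Let $D$ be the right-hand side of \eqref{diam} at $t=0$. The forcing term above has magnitude at most $\bar u\trieq ad(D+c_1+c_2)+\rho$, so $|\dot e_i|\leq\bar u/b$. The next event requires $|e_i|$ to reach at least $c_1$, and hence
\begin{equation*}
t^i_{\ell+1}-t^i_\ell\geq bc_1/\bar u>0.
\end{equation*}
All these estimates hold, with the same constants, on any interval $[0,t^*)$ on which the solution is defined. In particular, events cannot accumulate at a finite time.
\end{proof}

\begin{remark}
The inter-event bound in \cite{Kang} also relies on $c_1>0$ and on a bound for $\ddot\gamma_d$. The first condition cannot be dropped. If a UAV has no neighbors and a constant $\bar\alpha_i\neq0$, then $|e_i|$ follows the same increasing curve after every reset, so its inter-event times tend to zero when $h(t)\to0$. The second condition is not needed for (iii). To see this, redefine $z=\gamma-\gamma_*1_n$, where $\ddot\gamma_*=-b(\dot\gamma_*-\dot\gamma_d)$. The differences $z_i-z_j$ are unchanged, and $\ddot\gamma_d$ disappears from \eqref{second} and hence from \eqref{diam}.
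\end{remark}

\section{COMPARISON OF GAIN CONDITIONS}\label{V}
This section is not needed for Theorem~\ref{thm}. It shows that every pair of gains admitted by the proof in \cite{Kang} is covered here, with a better rate. Let $r=a/b$ and suppose that
\begin{equation}\label{explicit}
b\geq\max\{4nr,\ 4n/\delta,\ 4n^3r^2T\}.
\end{equation}
Then \eqref{gain} holds and $a/\nu\geq r$. Moreover, $\nu\geq b/2$ and $\mu\leq2rd$ give
\begin{gather*}
g(T)\geq\frac1\delta\int_0^\delta g(t)\,dt\geq1-\frac1{\nu\delta}\geq1-\frac1{2n},\\
\mu=rd+\frac{\mu^2}b\leq r(n-1)+\frac1{nT}.
\end{gather*}
Hence $\theta\geq(1-\frac1{2n})e^{-1/n}\delta'$, and so $\theta^n\geq(\delta')^n/6$. The inequalities $u\leq-\ln(1-u)\leq u/(1-u)$ on $(0,1)$ yield $\lambda_\theta\geq\theta^n/(nT)$ and $\lambda\leq k(\delta')^n/(nT)$. Thus \eqref{explicit} guarantees
\begin{equation*}
\lambda_\theta\geq\frac\lambda{6k}>\frac\lambda{6nk^2}.
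\end{equation*}

The proof in \cite{Kang} requires a symmetric $2\times2$ matrix, denoted there by $U-3\lambda_{TC}M_2$, to be positive semidefinite. For free parameters $c_3,\beta>0$, its diagonal entries are at most $c_3$ and $\beta b$, and its off-diagonal entry is $-\frac{rn}2(2nk^2c_3/\lambda+\beta)$. Nonnegativity of the determinant and the inequality of arithmetic and geometric means force
\begin{equation}\label{theirs}
b\geq\frac{2n^3k^2r^2}\lambda\geq\frac{2n^4r^2T}{(\delta')^n}.
\end{equation}
Since $n\geq2$ and $(\delta')^n\leq\min\{1,rT,r^2\delta T\}$, condition \eqref{theirs} implies \eqref{explicit}.

For example, the mission simulated in \cite{Kang} has $n=5$, $T=0.09$, $\delta=0.03$, and $r=3.75/4.82$. At this ratio, \eqref{theirs} requires $b>10^{10}$. Condition \eqref{explicit} holds for $b\geq667$, and \eqref{gain} holds for $b\geq12.5$ even with $d=4$. The simulated value $b=4.82$ satisfies \eqref{gain} only if $d=1$. The rates in both analyses are worst-case bounds and are very small for these data, where $\lambda\approx4\times10^{-9}$.

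\section{CONCLUSION}\label{VI}
When $b^2\geq4ad$, the event-triggered coordination dynamics of \cite{Kang} form an averaging system with a bounded input. Under uniform integral connectivity, one contraction estimate for this system gives the exponential error bound and, for a threshold bounded away from zero, the lower bound on the inter-event times. Taking $b$ large with $a/b$ fixed recovers and improves the rate of the original theorem.

\end{document}
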